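# A Square-Root Law for Common Component Analysis: Algorithms and Matching Lower Bounds under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Common Component Analysis (CCA) seeks one low-dimensional subspace that represents $T$ covariance matrices. Wang, Banerjee and Boley gave a spectral method with guarantees on the captured energy and on the squared error, and a rule for choosing the dimensionality. We ask how far each of the three can be improved as a function of $T$. For $T\ge4$, polynomially many eigenvalue decompositions suffice to approximate the maximum energy within a factor $\sqrt T$, the minimum error within $2-\Omega(1/\sqrt T)$, and the smallest dimensionality meeting a given error bound within $4\sqrt T+7$. Our main result is that all three rates are optimal up to absolute constants for every sufficiently large fixed $T$, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The proof encodes a graph of arbitrary size in $T$ randomly rotated projectors. Examples show that the original method attains none of the three rates.

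## 1 Introduction

One covariance matrix is compressed optimally by Principal Component Analysis. For several matrices $X_1,\dots,X_T$, such as monthly covariances of stock returns, Wang, Banerjee and Boley [16] proposed *Common Component Analysis* (CCA). It approximates each $X_t$ by $UY_tU^\top$, with a common orthonormal $U\in\mathbb R^{n\times r}$.

Their method starts from the $r$ leading eigenvectors of $M=\sum_tX_t^2$ and then iterates. If these eigenvectors carry a fraction $p_1$ of $\operatorname{Tr}M$, the result captures at least $p_1$ times the optimal energy. Its squared error is at most $1+p_1\le2$ times the optimum. To meet a relative error bound $\delta$, they choose $r$ so that $p_1\ge\sqrt{1-\delta}$.

None of these guarantees involves $T$, although the problem is easy for $T=1$. In this paper we determine the dependence on $T$ that an efficient algorithm can achieve. Table 1 lists the approximation factors. The last column assumes the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The constants $C$ and $T_0$ are absolute, and $n$ and $r$ may grow while $T$ stays fixed.

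**Table 1: Approximation factors for $T$ covariance matrices**

| Task | Method of [16], worst case | Achievable, $T\ge4$ | Hard, fixed $T\ge T_0$ |
|---|---|---|---|
| Energy | at least $T$ | $\sqrt T$ | $\sqrt T/C$ |
| Error | $2$ | $2-1/(4000\sqrt T)$ | $2-C/\sqrt T$ |
| Dimensionality | unbounded | $4\sqrt T+7$ | $\sqrt T/C$ |

The main difficulty lies in the lower bound. A direct encoding of a graph uses a matrix for each edge or neighborhood, and we have only $T$ matrices. They must be positive semidefinite, and they must rule out all subspaces, including those far from any coordinate subspace. We use about $\sqrt T$ resolutions of the identity, each with about $\sqrt T$ parts, and rotate them independently at every vertex. The rotations fix the projectors that represent vertex sets. In all directions orthogonal to these projectors, they make the objective smaller by a factor of order $\sqrt T$.

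Section 2 defines the three tasks. Section 3 proves the lower bounds and discusses related work. Section 4 gives the matching algorithms. Section 5 contains the examples for the method of [16], and Section 6 concludes.

**Notation:** Matrices are real and projectors are orthogonal. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projector onto the sum of the ranges of $P$ and $Q$ is $P\vee Q$. Eigenvalues are listed in non-increasing order.

## 2 Problem Formulation

Let $X_1,\dots,X_T\in\mathbb R^{n\times n}$ be positive semidefinite and not all zero. Let $M=\sum_tX_t^2$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. For symmetric $W$, define
$$f(W)=\sum_t\operatorname{Tr}(X_tWX_tW),\qquad f_1(W)=\operatorname{Tr}(MW).$$
For a projector $P=UU^\top$, these are the objectives of CCA and of its one-sided relaxation CCA1 in [16]. We call $f(P)=\sum_t\|PX_tP\|_F^2$ the *energy*. The *error* is
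$$e(P)=\sum_t\|X_t-PX_tP\|_F^2=\operatorname{Tr}M-f(P).$$
Write $f^{\max}$ and $f_1^{\max}=\mu_1+\dots+\mu_r$ for the maxima of $f$ and $f_1$ over projectors of rank $r$.

**Definition 1** An algorithm achieves the factor $\alpha\ge1$

- for *energy* if, given $r$, it returns $P$ of rank $r$ with $f(P)\ge f^{\max}/\alpha$;
- for *error* if, given $r$, it returns $P$ of rank $r$ with $e(P)\le\alpha(\operatorname{Tr}M-f^{\max})$;
- for *dimensionality* if, given $\delta\in(0,1)$, it returns $P$ with $e(P)\le\delta\operatorname{Tr}M$ whose rank is at most $\alpha$ times the smallest possible.

The dimensionality task allows no violation of the error bound. Appending zero matrices increases $T$ without changing any task.

**Lemma 1** *(a) $\sqrt f$ is a seminorm on symmetric matrices, and $f(W)\le\operatorname{Tr}(MW^2)$.*

*(b) If $P\preceq R$ are projectors and $D=R-P$, then*
$$f(D)\le\sum_t\|RX_tD\|_F^2\le f(R)-f(P)\le2f_1(D).$$

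*(c) For every projector $Q$, we have $e(I-Q)=2f_1(Q)-f(Q)$. This lies between $f_1(Q)$ and $2f_1(Q)$.*

*Proof:* Part (a) follows from $f(W)=\sum_t\|X_t^{1/2}WX_t^{1/2}\|_F^2$ and $\operatorname{Tr}((X_tW)^2)\le\|X_tW\|_F^2$. Splitting $RX_tR$ into blocks gives
$$f(R)-f(P)=2\sum_t\|RX_tD\|_F^2-f(D).$$
Also $f(D)\le\sum_t\|RX_tD\|_F^2\le f_1(D)$. These facts prove (b), and the case $R=I$ proves (c). ∎

## 3 Analysis of the Limits of Approximation

We first state the graph problem and encode it as a CCA instance. We then show that only vertex sets can give this instance a large energy.

### 3.1 The Source Problem: Small-Set Expansion

Let $A$ be the random walk matrix of a regular undirected graph on a set $V$ of $N$ vertices. Thus $A$ is symmetric and doubly stochastic. For $S\subseteq V$, put $a(S)=\mathbf 1_S^\top A\mathbf 1_S$.

**Hypothesis (SSEH [13, 14])** *For every $\eta>0$ there is $\rho\in(0,1/2]$ such that, with $w=\rho N$, it is NP-hard to distinguish the following cases.*

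- *YES: some set $S$ of size $w$ has $a(S)\ge(1-\eta)w$.*
- *NO: every set $S$ of size $w$ has $a(S)\le\eta w$.*

We may assume that $N$ is large and that the graph is a $d$-regular multigraph with $d$ polynomial in $N$. Indeed, for a weighted graph, round the entries of $A$ down to multiples of $1/d$, where $d=\lceil N/\eta\rceil$, and put the remainder on the diagonal. This changes $a(S)$ by at most $\eta|S|$, so it only doubles $\eta$.

Fix a power of two $k\ge2$, and set $\eta=1/(200k^7)$.

**Lemma 2** *In the NO case, every $x\in[0,1]^V$ with $\sum_ux_u\le kw$ satisfies $\|Ax\|^2\le w/k$.*

*Proof:* Since $a$ is monotone, $a(S)\le\eta w$ whenever $|S|\le w$. For an integer $L$, a set of size at most $Lw$ splits into at most $3L$ parts of size at most $\lfloor w/2\rfloor$. Summing over ordered pairs of parts gives
$$a(S)\le9L^2\eta w\qquad\text{whenever }|S|\le Lw.\tag{1}$$

By convexity it suffices to treat $x=\mathbf 1_S$ with $|S|\le kw$. The vector $y=A\mathbf 1_S$ has entries in $[0,1]$ with sum at most $kw$. Let $S'=\{u:y_u>1/(2k^2)\}$. Then $|S\cup S'|\le3k^3w$, and (1) gives
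$$\|y\|^2\le\frac{kw}{2k^2}+\mathbf 1_{S'}^\top A\mathbf 1_S\le\frac w{2k}+81k^6\eta w\le\frac wk.\qquad∎$$

### 3.2 Encoding a Graph in $k^2$ Projectors

Let $\mathcal E=V\times[d]^k\times[N]$. An element $\xi=(v,\ell_1,\dots,\ell_k,z)$ specifies vertices $u_1(\xi),\dots,u_k(\xi)$, where $u_j(\xi)$ is the $\ell_j$-th neighbor of $v$. The index $z$ only repeats each tuple $N$ times.

The coordinates of our instance are the pairs $(\xi,j)\in\mathcal E\times[k]$. We say that $(\xi,j)$ *belongs to* the vertex $u_j(\xi)$. By regularity, $m=kd^kN$ coordinates belong to each vertex. The dimension $n=mN$ is polynomial in $N$. This grouping divides an $n\times n$ matrix $W$ into $m\times m$ *vertex blocks* $W_{uv}$.

Let $h_1,\dots,h_k$ be an orthonormal basis of $\mathbb R^k$ with entries $\pm1/\sqrt k$, taken from a Hadamard matrix. Put $H_a=I_{\mathcal E}\otimes h_a^\top$. Then
$$H_aH_b^\top=\delta_{ab}I,\qquad\sum_aH_a^\top H_a=I,\qquad\text{all diagonal entries of }H_a^\top H_a\text{ equal }1/k.\tag{2}$$

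For $i\in[k]$, let $O_i=\bigoplus_{u\in V}O_{i,u}$, where the $O_{i,u}$ are independent Haar-distributed $m\times m$ orthogonal matrices. The instance consists of the $k^2$ projectors
$$X_{i,a}=O_i^\top H_a^\top H_aO_i,\qquad i,a\in[k].$$
It satisfies
$$M=kI,\qquad f(W)=\sum_{i,a}\|H_aO_iWO_i^\top H_a^\top\|_F^2.\tag{3}$$

For $x\in\mathbb R^V$, let $D_x=\bigoplus_ux_uI_m$. On these matrices the objective does not depend on the rotations.

**Lemma 3** $f(D_x)=m\big((k-1)\|Ax\|^2+\|x\|^2\big)$.

*Proof:* Every $O_i$ commutes with $D_x$. The matrix $H_aD_xH_a^\top$ is diagonal, with entry $\frac1k\sum_jx_{u_j(\xi)}$ at $\xi$. For fixed $v$ and uniformly random $\ell_1,\dots,\ell_k$, the vertices $u_j(\xi)$ are independent neighbors of $v$. The mean square of the entry is therefore
$$\Big(1-\frac1k\Big)(Ax)_v^2+\frac1k\sum_uA_{vu}x_u^2.$$
Sum over $v$ and multiply by $k^2d^kN=km$. ∎

### 3.3 The Effect of the Rotations

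Let $\mathcal W$ be the space of symmetric matrices with $\operatorname{Tr}W_{uu}=0$ for all $u$. It is the orthogonal complement of the matrices $D_x$ among symmetric matrices. Lemma 1 gives only $f(W)\le k\|W\|_F^2$. On $\mathcal W$ we will replace $k$ by an absolute constant.

Since $k$ is fixed and $n$ grows, we cannot afford the factor $\log n$ in the usual matrix concentration inequalities. We use the following result instead.

**Lemma 4 (Haagerup and Thorbjørnsen [5]; see also Pisier [12])** *There is an absolute constant $C_0$ with the following property. Let $Z=\sum_jB_j\otimes\Gamma_j$, where the $B_j$ are fixed matrices with at most $q$ rows and columns, and the $\Gamma_j$ are independent $N\times N$ matrices of independent $\mathcal N(0,1/N)$ entries. If $N\ge1+\ln q$, then*
$$\mathbb E\|Z\|\le C_0\max\big(\|\mathbb EZ^\top Z\|,\ \|\mathbb EZZ^\top\|\big)^{1/2}.$$

The two norms on the right equal $\|\sum_jB_j^\top B_j\|$ and $\|\sum_jB_jB_j^\top\|$. The cited papers use complex Gaussian matrices, and the real case follows by taking real parts.

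**Lemma 5** *With probability at least $0.9$, every $W\in\mathcal W$ satisfies $f(W)\le(80C_0^2)^2\|W\|_F^2$.*

*Proof:* For $k$-tuples $G=(G_i)$ and $G'=(G_i')$ of $n\times n$ matrices, define the linear map
$$\mathcal B(G,G'):W\mapsto\big(H_aG_iWG_i'^\top H_a^\top\big)_{i,a}.$$
Operator norms of such maps are taken with respect to Frobenius norms, and $\|\cdot\|_{\mathcal W}$ denotes the norm of the restriction to $\mathcal W$. By (3) and Markov's inequality, it suffices to prove
$$\mathbb E\|\mathcal B(O,O)\|_{\mathcal W}\le8C_0^2.\tag{4}$$

Let $G_i=\bigoplus_uG_{i,u}$, where all entries of all the $m\times m$ matrices $G_{i,u}$ are independent $\mathcal N(0,1/m)$. Let $G'$ be an independent copy of $G$. For every $W$,
$$\mathbb E\,G_iWG_i^\top=\mathbb E\,G_i^\top WG_i=\bigoplus_u\frac{\operatorname{Tr}W_{uu}}m\,I_m.\tag{5}$$
The first two steps adapt an argument of Pisier [11].

*Step 1: from orthogonal to Gaussian matrices.* Realize $O_{i,u}$ through the polar decomposition $G_{i,u}=O_{i,u}R_{i,u}$. The two factors are independent, and the law of $R=R_{i,u}$ is invariant under orthogonal conjugation. Hence $\mathbb ER=cI$ for some $c>0$, and $\mathbb ER^2=I$. Since $\mathbb E\operatorname{Tr}R^4=2m+1\le3m$, Hölder's inequality gives $1\le c^{2/3}3^{1/3}$. Thus $c^2\ge1/3$.

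Put $R_i=\bigoplus_uR_{i,u}$ and $\mathcal K(W)=\mathbb E\,R_iWR_i$, which does not depend on $i$. The map $\mathcal K$ multiplies off-diagonal vertex blocks by $c^2$.

On a diagonal block, $\mathcal K$ is self-adjoint, preserves the trace, and commutes with orthogonal conjugation. The traceless symmetric matrices form an irreducible representation of the orthogonal group, so $\mathcal K$ acts on them as a scalar $c'$. Testing on $e_1e_2^\top+e_2e_1^\top$ and writing $R_{j\ell}$ for the entries of $R$, we get
$$c'=\mathbb E[R_{11}R_{22}+R_{12}^2]\ge\frac{\mathbb E(\operatorname{Tr}R)^2-\mathbb E\operatorname{Tr}R^2}{m(m-1)}\ge c^2-\frac1m\ge\frac14$$
for $m\ge12$. Hence $\mathcal K$ is invertible on $\mathcal W$, and its inverse has norm at most $4$.

We have $\mathbb E[\mathcal B(G,G)\mid O]=\mathcal B(O,O)\circ\mathcal K$. Jensen's inequality now gives
$$\mathbb E\|\mathcal B(O,O)\|_{\mathcal W}\le4\,\mathbb E\|\mathcal B(G,G)\|_{\mathcal W}.\tag{6}$$

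*Step 2: decoupling.* By (5), $\mathbb E\,\mathcal B(G',G')$ vanishes on $\mathcal W$. The pair $(G,G')$ has the same law as $\big((G+G')/\sqrt2,\,(G-G')/\sqrt2\big)$. By Jensen's inequality and bilinearity,
$$\begin{aligned}\mathbb E\|\mathcal B(G,G)\|_{\mathcal W}&\le\mathbb E\|\mathcal B(G,G)-\mathcal B(G',G')\|\\&=\mathbb E\|\mathcal B(G,G')+\mathcal B(G',G)\|\le2\,\mathbb E\|\mathcal B(G,G')\|.\end{aligned}\tag{7}$$

*Step 3: the decoupled map.* The matrix $Z$ of $\mathcal B(G,G')$ has size $n^2\times n^2$. It is obtained by stacking the matrices $H_aG_i\otimes H_aG_i'$ over all $(i,a)$.

Condition on $G'$. Each $H_a$ acts as the identity on the repetition index $z$, and the vertex to which a coordinate belongs does not depend on $z$. Cut each $G_{i,u}$ into independent $N\times N$ pieces whose rows and columns are indexed by $z$. After reordering tensor factors, this puts $Z$ in the form required by Lemma 4. The condition $N\ge1+\ln n^2$ holds for large $N$.

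By (2) and (5),
$$\mathbb E_GZ^\top Z=\sum_{i,a}\frac1kI\otimes G_i'^\top H_a^\top H_aG_i'=I\otimes\frac1k\sum_iG_i'^\top G_i',$$
$$\mathbb E_GZZ^\top=\bigoplus_{i,a}I\otimes H_aG_i'G_i'^\top H_a^\top.$$
In the second identity, blocks with different $i$ vanish by independence. Blocks with the same $i$ and $a\ne b$ vanish because $H_aH_b^\top=0$.

Both matrices have norm at most $\max_i\|G_i'\|^2$. Hence $\mathbb E_G\|Z\|\le C_0\max_i\|G_i'\|$. Applying Lemma 4 to $\bigoplus_iG_i'$ gives $\mathbb E\max_i\|G_i'\|\le C_0$. Thus $\mathbb E\|Z\|\le C_0^2$, and (4) follows from (6) and (7). ∎

### 3.4 Lower Bounds

We first record the gap produced by the construction. It uses no complexity assumption.

**Theorem 1** *There is an absolute constant $C_1\ge4$ such that, for fixed $k$ and large $N$, the instance of Section 3.2 has the following properties, with $r=mw$.*

*(a) In the YES case, some projector $P$ of rank $r$ has $f(P)\ge(k-1)r$.*

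*(b) In the NO case, with probability at least $0.9$, every projector $P$ of rank $s\le kr$ has $f(P)\le C_1\max(r,s)$.*

*Proof:* For (a), let $x=\mathbf 1_S$ for the promised set $S$, and take $P=D_x$. By the Cauchy–Schwarz inequality, $\|Ax\|^2\ge a(S)^2/w\ge(1-2\eta)w$. Lemma 3 gives $f(P)\ge k(1-2\eta)r\ge(k-1)r$.

For (b), assume the event of Lemma 5. Put $x_u=\operatorname{Tr}(P_{uu})/m$. Then $x\in[0,1]^V$ and $\sum_ux_u=s/m\le kw$. Lemmas 2 and 3 give $f(D_x)\le r+s$.

The matrix $P-D_x$ is the orthogonal projection of $P$ onto $\mathcal W$, so $\|P-D_x\|_F^2\le s$. By Lemma 1(a),
$$f(P)\le2f(D_x)+2f(P-D_x)\le2(r+s)+2(80C_0^2)^2s.\qquad∎$$

**Theorem 2** *There are absolute constants $C$ and $T_0$ such that the following holds. Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $T\ge T_0$. On $T$ rational covariance matrices, no randomized polynomial-time algorithm achieves any of the following with probability at least $2/3$:*

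*(a) the factor $\sqrt T/C$ for energy;*

*(b) the factor $2-C/\sqrt T$ for error;*

*(c) the factor $\sqrt T/C$ for dimensionality.*

*Proof:* Take $C=10C_1$ and $T_0=C^2$. Let $k$ be the largest power of two with $k^2\le T$, so that $k>\sqrt T/2\ge4C_1$. Use the instance of Theorem 1, padded with zero matrices. In the NO case, assume the event in part (b) of that theorem.

For energy, use rank $r$. The optimum is at least $(k-1)r$ in the YES case and at most $C_1r$ in the NO case. The ratio of these values exceeds $\sqrt T/C$.

For error, use rank $n-r$. Since $M=kI$, Lemma 1(c) gives $e(I-Q)=2kr-f(Q)$ for every $Q$ of rank $r$. The optimum is at most $(k+1)r$ in the YES case and at least $(2k-C_1)r$ in the NO case. The ratio is
$$2-\frac{C_1+2}{k+1}>2-\frac C{\sqrt T}.$$

For dimensionality, use $\delta=1-r/(2n)$, which asks for $f(P)\ge kr/2$. In the YES case rank $r$ suffices. In the NO case every projector of rank at most $kr/(4C_1)$ has $f(P)\le kr/4$. Finally, $k/(4C_1)>\sqrt T/C$.

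To obtain a rational instance, sample the $O_i$ to entrywise precision $2^{-n}$ by orthonormalizing Gaussian matrices. This takes polynomial time and fails with probability $o(1)$. The formula for $X_{i,a}$ still gives positive semidefinite matrices, and all energies and errors change by $o(1)$. Each gap above absorbs this change.

Evaluating the subspace returned by any of the three algorithms would therefore distinguish YES from NO with bounded error. Under SSEH, this puts NP in BPP. ∎

The same gaps also rule out algorithms that are allowed an exponentially small additive numerical error.

### 3.5 Connections to Related Work

The factor $2$ for error is an instance of the quasi-optimality of the higher-order SVD [2]. Fahrbach and Ghadiri [3] showed that this quasi-optimality bound is tight for the higher-order SVD and two of its refinements. Theorem 2 concerns all polynomial-time algorithms.

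Theorem 2 also applies to the Tucker2 model with $T$ slices and equal left and right ranks. For positive semidefinite slices, $\sum_t\|PX_tP'\|_F^2\le\sqrt{f(P)f(P')}$ by the Cauchy–Schwarz inequality, so two different subspaces give no advantage.

Hillar and Lim [8] proved that best rank-one tensor approximation is NP-hard. Lai, Lim and Ye [10] excluded fully polynomial approximation schemes for general quadratic optimization over Grassmannians, unless P = NP. Song, Woodruff and Zhong [15] gave relative-error tensor algorithms that either enlarge the rank or take time exponential in it. Small-set expansion has been used to prove hardness of the $2\to4$ norm [1] and of robust subspace recovery [6], with a growing number of data vectors. We know of no earlier matching bounds in terms of a fixed number of covariance matrices.

Lemma 5 is a relative of Hastings' theorem that random unitaries give quantum expanders [7]. Its comparison and decoupling steps come from [11]. What is specific here is their combination with the Hadamard encoding, which preserves the graph and makes $M$ exactly scalar.

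When $r=1$ and every $X_t$ has rank one, $f^{\max}$ is the fourth power of a $2\to4$ norm. Theorem 3 below then reduces to the known interpolation between the $2\to2$ and $2\to\infty$ norms; see [4], and see [9] for recent bounds in terms of the dimension.

## 4 Algorithms

In this section $T\ge4$. As in [16], we treat the eigenvalue decomposition (EVD) as exact. Each algorithm uses polynomially many EVDs and arithmetic operations.

We will use one consequence of the Cauchy–Schwarz inequality twice. For a projector $D$ of rank $s$,
$$\sum_t\operatorname{Tr}(DX_t)\le\sqrt s\sum_t\|DX_tD\|_F\le\sqrt{Ts\,f(D)}.\tag{8}$$

### 4.1 CCA for a Given Dimensionality

**Energy.** It suffices to add one candidate to the initialization of [16].

**Algorithm 1**

1. Let $P_0$ project onto $r$ leading eigenvectors of $M$.
2. Pool the $nT$ eigenvalues of $X_1,\dots,X_T$ as $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors for each matrix. Let $P_1$ be a projector of rank $r$ whose range contains the eigenvectors for $\lambda_1,\dots,\lambda_r$.
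3. Return whichever of $P_0$ and $P_1$ has larger energy.

**Theorem 3** *The output $P$ of Algorithm 1 satisfies $f(P)\ge f_1^{\max}/\sqrt T\ge f^{\max}/\sqrt T$.*

*Proof:* Put $F=f(P)$ and $\theta=\lambda_r$. Each selected eigenpair of $X_t$ is also an eigenpair of $P_1X_tP_1$. Hence $F\ge\sum_{j\le r}\lambda_j^2\ge r\theta^2$, and $F>0$.

We have $X_t^2\preceq\theta X_t+(X_t^2-\theta X_t)_+$, where the subscript denotes the positive part. The positive parts have total trace
$$\sum_{j\le r}(\lambda_j^2-\theta\lambda_j)\le F-r\theta^2.$$
Taking traces against $P_0$ and using (8), we obtain
$$f_1^{\max}\le\theta\sqrt{TrF}+F-r\theta^2=F\big(1+z\sqrt T-z^2\big),\qquad z=\theta\sqrt{r/F}\in[0,1].$$
For $T\ge4$ the last expression is increasing on $[0,1]$, so it is at most $\sqrt T\,F$. Finally, $f^{\max}\le f_1^{\max}$ by Lemma 1(a). ∎

**Error.** By Lemma 1(c), the discarded subspace should have small $f_1$ and large $f$. We run Algorithm 1 inside a narrow spectral band of $M$, where $f_1$ is almost constant.

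**Algorithm 2**

1. Compute $P_0$ as above and put $Q_0=I-P_0$. If $f_1(Q_0)=0$, return $P_0$.
2. Put $\mu=\mu_{r+1}$ and $\beta=1/(40\sqrt T)$. Let $L$ and $B$ be the spectral projectors of $M$ for $[0,(1-\beta)\mu)$ and $[(1-\beta)\mu,(1+\beta)\mu]$. Then $Q_0-L\preceq B$. Let $q$ be the rank of $Q_0-L$.
3. Run Algorithm 1 with rank $q$ on the matrices $BX_tB$, restricted to the range of $B$. Call the result $Q'$. If these matrices all vanish, take any $Q'\preceq B$ of rank $q$.
4. Return whichever of $P_0$ and $I-L-Q'$ has smaller error.

**Theorem 4** *Algorithm 2 achieves the factor $2-1/(4000\sqrt T)$ for error.*

*Proof:* Let $I-Q^*$ be optimal, with error $e^*$. Put $e_1=f_1(Q_0)$ and $\gamma=\beta/100=1/(4000\sqrt T)$. By Lemma 1(c),
$$e_1\le f_1(Q^*)\le e^*,\qquad e(P_0)\le2e_1.$$
If $e^*\ge(1+\gamma)e_1$, then $e(P_0)\le(2-\gamma)e^*$ and we are done. Otherwise $e_1>0$, and
$$f_1(Q^*)-e_1\le\gamma e_1,\qquad f(Q^*)=2f_1(Q^*)-e^*\ge(1-\gamma)e_1.\tag{9}$$

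Work in an eigenbasis of $M$ in which $Q_0$ is diagonal. Put $\Delta=Q^*-Q_0$ and $d_i=|\mu_i-\mu|$. We have $\operatorname{Tr}\Delta=0$, with $\Delta_{ii}\ge0$ for $i\le r$ and $\Delta_{ii}\le0$ for $i>r$. Expanding the square shows that $(\Delta^2)_{ii}=|\Delta_{ii}|$. Therefore
$$\sum_{i,j}d_i\Delta_{ij}^2=\sum_id_i|\Delta_{ii}|=\operatorname{Tr}\big((M-\mu I)\Delta\big)\le\gamma e_1.\tag{10}$$

Write $Q^*=L+BQ^*B+W$, where $W=\Delta-B\Delta B$. If $W_{ij}\ne0$, then $\mu_i$ or $\mu_j$ lies outside the band, so $d_i+d_j\ge\beta\mu$. It follows that $\mu_i+\mu_j\le(3/\beta)(d_i+d_j)$. By Lemma 1(a) and (10),
$$f(W)\le\sum_{i,j}\frac{\mu_i+\mu_j}2W_{ij}^2\le\frac{3\gamma}\beta e_1=0.03\,e_1.$$

Next, $\operatorname{Tr}(BQ^*B)-q=-\operatorname{Tr}((I-B)\Delta)\le\gamma e_1/(\beta\mu)$ by (10). The matrix $M_B=\sum_t(BX_tB)^2\preceq BMB$ has norm at most $2\mu$. By Theorem 3, its $q$ largest eigenvalues sum to at most $\sqrt Tf(Q')$. Since $0\preceq BQ^*B\preceq I$, Lemma 1(a) for the compressed matrices gives
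$$f(BQ^*B)\le\operatorname{Tr}(M_BBQ^*B)\le\sqrt Tf(Q')+0.02\,e_1.$$

Combining these bounds with (9) and the triangle inequality for $\sqrt f$,
$$\sqrt{f(L)}+\sqrt{\sqrt Tf(Q')}\ge\big(0.99-\sqrt{0.02}-\sqrt{0.03}\big)\sqrt{e_1}\ge\tfrac23\sqrt{e_1}.$$
Thus $f(L)+\sqrt Tf(Q')\ge2e_1/9$. By Lemma 1(b),
$$f(L+Q')\ge f(L)+f(Q')\ge\frac{e_1}{5\sqrt T}.$$

Both $Q'$ and $Q_0-L$ have rank $q$ and lie in the band, so $f_1(L+Q')\le\frac{1+\beta}{1-\beta}e_1\le(1+3\beta)e_1$. Lemma 1(c) now gives
$$e(I-L-Q')\le\Big(2+6\beta-\frac1{5\sqrt T}\Big)e_1=\Big(2-\frac1{20\sqrt T}\Big)e_1\le(2-\gamma)e^*.\qquad∎$$

### 4.2 CCA for a Given Approximation Error

We now match the optimal error at rank $r$, with no loss, using $O(\sqrt T\,r)$ dimensions.

**Algorithm 3**

1. Put $b=\lceil2(1+\sqrt T)r\rceil$. If $r+2b\ge n$, return $I$.
2. Let $P_0$ project onto $r+b$ leading eigenvectors of $M$, and set $P=P_0$.
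3. Repeat $b$ times: choose $t$ and a unit vector $u\in\ker P$ maximizing $u^\top X_tu$, and replace $P$ by $P+uu^\top$.
4. Return $P$.

**Theorem 5** *The output of Algorithm 3 has rank at most $(4\sqrt T+7)r$, and its error is at most that of every projector of rank $r$.*

*Proof:* The rank is at most $r+2b\le(4\sqrt T+7)r$. Suppose that some $P^*$ of rank $r$ has $f(P^*)>f(P)$. Then $P\ne I$. Put
$$\mu=\mu_{r+b},\qquad\theta=\max_t\|(I-P)X_t(I-P)\|.$$

For any projector $P'\succeq P_0$, the projector $(P'\vee P^*)-P'$ has rank at most $r$ and is orthogonal to $P_0$. By Lemma 1(b),
$$f(P'\vee P^*)\le f(P')+2r\mu.\tag{11}$$

Every vector chosen in Step 3 has $u^\top X_tu\ge\theta$, because the feasible set shrinks at each step. Hence $f(P)\ge f(P_0)+b\theta^2$. By (11) with $P'=P_0$, we also have $f(P)<f(P^*)\le f(P_0)+2r\mu$. Thus
$$b\theta^2<2r\mu.\tag{12}$$

Let $R=P\vee P^*$. Choose a projector $D$ of rank $b$ with range in $\operatorname{range}(P_0)\cap\ker P^*$. Then $D\preceq R-P^*$ and $f_1(D)\ge b\mu$. By Lemma 1(b), and by (11) with $P'=P$,
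$$g:=\sum_t\|RX_tD\|_F^2\le f(R)-f(P^*)<2r\mu.\tag{13}$$

Since $X_t$ is positive semidefinite and $R\succeq P$,
$$\|(I-R)X_tD\|_F^2\le\|(I-R)X_t^{1/2}\|^2\,\|X_t^{1/2}D\|_F^2\le\theta\operatorname{Tr}(DX_t).$$
Sum over $t$, and use (8), $f(D)\le g$, (12) and (13):
$$b\mu\le f_1(D)\le g+\sqrt{T\,b\theta^2\,g}<2r\mu(1+\sqrt T)\le b\mu.$$
This is a contradiction. ∎

**Corollary 1** *Running Algorithm 3 for $r=1,2,\dots$ until $e(P)\le\delta\operatorname{Tr}M$ achieves the factor $4\sqrt T+7$ for dimensionality.*

*Proof:* By Theorem 5, the search stops no later than the smallest feasible rank. ∎

## 5 Examples

The following examples justify the entries for the method of [16] in Table 1. Write $M(P)=\sum_tX_tPX_t$. One update in [16] takes the leading eigenvectors of $M(UU^\top)$, and the other takes the polar factor of $M(UU^\top)U$. If $P_0$ is the unique leading spectral projector of rank $r$ of $M(P_0)$, neither update moves it.

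**Energy.** Let $X_t=x_tx_t^\top$, where $x_t=\sqrt\epsilon\,e_0+\sqrt{1-\epsilon}\,e_t$ and $0<\epsilon<1$. Take $r=1$. The leading eigenvalue $\lambda=1+(T-1)\epsilon$ of $M$ is simple, with eigenvector proportional to $\sum_tx_t$. We have $M(P_0)=(\lambda/T)M$, so the method stays at energy $\lambda^2/T$. The line through $x_1$ has energy at least $1$. The resulting lower bound on the factor tends to $T$ as $\epsilon\to0$.

The same family shows that the comparison with $f_1^{\max}$ in Theorem 3 has the best possible leading constant. For $\epsilon=T^{-1/2}$ we have $f_1^{\max}\ge\sqrt T$. Expanding the fourth powers shows that every unit vector $u$ satisfies
$$\sum_t(u^\top x_t)^4\le u_0^4+\sum_{t\ge1}u_t^4+O(T^{-1/4})\le1+O(T^{-1/4}).$$

**Error.** This is a positive semidefinite variant of an example in [3]. For $K\ge2$, take $r=2$ and
$$X_{1,2}=\begin{bmatrix}K^2&\pm1&0\\\pm1&K^{-2}&0\\0&0&\sqrt{1+2K^{-4}}\end{bmatrix}.$$
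Then $M=\operatorname{diag}(2K^4+2,\ 2+2K^{-4},\ 2+4K^{-4})$, so $P_0$ keeps coordinates $1$ and $3$. Since $M(P_0)=\operatorname{diag}(2K^4,\ 2,\ 2+4K^{-4})$, the method stays there, with error $4+2K^{-4}$. Keeping coordinates $1$ and $2$ gives error $2+4K^{-4}$. The ratio tends to $2$ as $K\to\infty$.

**Dimensionality.** Take $X_1=\operatorname{diag}(1,\sigma,\dots,\sigma)$ with $(n-1)\sigma^2=3$ and $n\ge5$, and let $\delta=3/4$. Rank one meets the error bound. The rule $p_1\ge\sqrt{1-\delta}$ requires $r\ge1+(n-1)/3$.

## 6 Conclusions

For $T\ge4$ covariance matrices, the energy and the dimensionality in CCA can be approximated within $O(\sqrt T)$, and the error within $2-\Omega(1/\sqrt T)$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, only the constants in these rates can be improved. One family of instances, made of randomly rotated projectors, gives all three lower bounds.

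We have not optimized $C$ or $T_0$, and Theorem 2 says nothing about small $T$. Finding the leading constants and derandomizing the reduction remain open.
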